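# Higher-Order Misspecification with Finitely Many States: A Threshold and a Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murooka and Yamamoto (2023) show that two Bayesian players who are unaware of a difference $\delta>0$ between their models may almost surely mislearn a continuous state, however small $\delta$ is. This paper asks what remains of this fragility when the state lies on a finite grid of mesh $h$. In their environmental problem, the critical bias is of order $h^7$. Far above it, beliefs polarize with probability close to one. Below it they still polarize, with probability $(\delta/h^7)^{1/4+o(1)}$ on fine grids. So correct learning is continuous in the bias, but no small positive bias is harmless. In a general class of games the two exponents are $2\gamma-1$ and $1/\gamma$, where $\gamma>1$ measures the instability of the continuous model.

**JEL Codes:** C73, D83, D90

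**Keywords:** model misspecification, unawareness, polarization, finite state space, power law

## 1 Introduction

People who learn from the same data often read it through slightly different models, and often do not know that they do. Murooka and Yamamoto (2023), henceforth MY, show that this can be enough to destroy learning. In their leading example, two producers learn how harmful production is to the environment. One of them overestimates environmental quality by $\delta$, and each believes that the other shares her model. If $\delta=0$, both learn the truth. For every small $\delta>0$, their beliefs almost surely converge to opposite ends of the state space.

The state in that example is continuous. Any difference between the players' estimates therefore produces a difference in actions, which each player misreads as news about the state. With finitely many states, this feedback appears to switch off: once both players are nearly sure of the same state, small differences in their estimates hardly affect their actions. One might conclude that a small enough bias is then harmless, as it is in the finite-state framework of Bohren and Hauser (2021).

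We put the state on a grid of mesh $h$ and ask how likely the players are to mislearn, as a function of both $\delta$ and $h$. Section 2 gives the benchmark in which the bias is common knowledge. There, learning is almost surely correct whenever $\delta<h/10$.

Section 3 shows that unawareness changes this in two ways. First, the critical bias falls from order $h$ to order $h^7$. To learn one more digit of the state, the players need their models to agree to seven more digits. Second, a bias below the critical level does not make them safe. Their beliefs converge to opposite ends of the state space with probability roughly $(\delta/h^7)^{1/4}$. Reducing this risk by a factor of ten takes a reduction of the bias by a factor of about ten thousand.

Both findings have the same source. Disagreement compounds at a rate proportional to the posterior variance, so it grows for as long as the players are undecided. The typical amount of indecision determines the threshold. Histories with unusually long indecision determine the power law.

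Section 3.4 gives the general result, which also covers MY's team production example. Section 4 discusses related work, and the appendices contain all proofs.

## 2 First-Order Misspecification

### 2.1 Setup

We use MY's model with a finite state space. Fix $\underline\theta<\theta^*<\overline\theta$ and let

$$\Theta_h=(\theta^*+h\mathbb Z)\cap[\underline\theta,\overline\theta].$$

Two myopic players have the uniform prior on $\Theta_h$. All probabilities are conditional on the true state being $\theta^*$. Each period, player $i$ chooses an action $x_i$, which her opponent $j$ does not observe. Both then see

$$y=a+S(x_1,x_2)-\theta^*R(x_1,x_2)-\varepsilon. \tag{1}$$

The functions $R$ and $S$ are symmetric, and the shocks $\varepsilon$ are i.i.d. $N(0,1)$. Player $i$'s payoff is $y+\phi(x_i)$. She believes that the intercept is $A_i=a+\delta_i$, where $\delta_1=0$ and $\delta_2=\delta>0$.

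Let $\theta^*+m_i^t$ be player $i$'s posterior mean after $t$ signals. We study two disjoint events.

- *Correct learning*, $\mathcal C$: both posteriors converge to the point mass on $\theta^*$.
- *Polarization*, $\mathcal P$: for some $i\ne j$, $\liminf_t m_i^t\ge h$ and $\limsup_t m_j^t\le-h$.

### 2.2 Application: The Environmental Problem

In MY's environmental problem, $x_i\in[0,1]$, $R=x_1+x_2$, $S=0$, and $\phi(x)=x-x^2/2$. The states lie in $[0.7,0.9]$, and $\theta^*=0.8$. A player whose posterior mean is $\theta$ produces $1-\theta$. In this example we take $0.1/h$ to be an integer, so that both endpoints belong to the grid.

### 2.3 Correct Learning under First-Order Misspecification

Suppose that $(A_1,A_2)$ is common knowledge and that a static Nash equilibrium is played each period. Each player then predicts her opponent's action correctly.

**Proposition 1.** *Suppose that $0<\underline R\le R\le\overline R<\infty$ on the path of play. If $\delta<\underline Rh/2$, then $\Pr(\mathcal C)=1$.*

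The bias moves player 2's estimate by less than half a grid step, so she rounds it away. In the environmental problem $\underline R=0.2$, and the condition is $\delta<h/10$.

## 3 Higher-Order Misspecification

### 3.1 Setup: Double Misspecification

From now on, each player $i$ believes that the intercept $A_i$ is common knowledge. This is what MY call double misspecification.

Write $u=\theta-\theta^*$ and $I=[\underline\theta-\theta^*,\overline\theta-\theta^*]$. Assume that for each $m\in I$, the one-shot game with mean belief $\theta^*+m$ has a unique Nash equilibrium $(x(m),x(m))$. Player $i$ plays $x(m_i)$ and believes that her opponent does the same. Define

$$s(m)=R(x(m),x(m)),\qquad F(m,m')=\frac{Q(m,m)-Q(m,m')}{s(m)}, \tag{2}$$

where $Q(m,m')=(S-\theta^*R)(x(m),x(m'))$.

Player $i$ regards $w_i=A_i+Q(m_i,m_i)-y$ as a draw from $N(s_iu,1)$, where $s_i=s(m_i)$. In fact $w_i=s_iF(m_i,m_j)+\delta_i+\varepsilon$. Her posterior is therefore

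$$\pi_i^t(u)\propto\exp\left(z_i^tu-\tfrac12\xi_i^tu^2\right),\qquad u\in h\mathbb Z\cap I, \tag{3}$$

where $z_i^0=\xi_i^0=0$ and

$$z_i^{t+1}=z_i^t+s_i^2F(m_i^t,m_j^t)+s_i(\delta_i+\varepsilon_{t+1}),\qquad \xi_i^{t+1}=\xi_i^t+s_i^2. \tag{4}$$

Thus $F$ is the error about the state that results from mispredicting the opponent's action.

### 3.2 The Environmental Problem on a Grid

**Proposition 2.** *Consider the environmental problem under double misspecification.*

*(i) If $\delta\to0$ and $\delta/h^7\to\infty$, then $\Pr(\mathcal P)\to1$.*

*(ii) For every $\eta>0$ there are $h_0,C>0$ such that for all $h\le h_0$ and $0<\delta\le h^7$,*

$$C^{-1}\left(\frac{\delta}{h^7}\right)^{1/4+\eta}\le\Pr(\mathcal P)\le1-\Pr(\mathcal C)\le C\left(\frac{\delta}{h^7}\right)^{1/4-\eta}.$$

*(iii) If $\delta\le0.02$, then almost surely on $\mathcal P$, one posterior converges to the point mass on $0.7$ and the other to the point mass on $0.9$.*

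The bounds in (ii) are uniform in $(h,\delta)$. Together with (i), they identify $h^7$ as the critical order of the bias. They also apply to a fixed fine grid as $\delta\to0$. On such a grid the discontinuity found by MY disappears, but the probability of extreme polarization is positive and has infinite slope at $\delta=0$.

### 3.3 Proof Sketch of Proposition 2

This subsection is informal. Choose units for $\theta$ so that $s(0)=1$, and let $\gamma=2\partial_1F(0,0)$. In the example, $\gamma=4$.

**Step 1: Compounding.** Let $Z=z_2-z_1$. The derivative of the posterior mean with respect to $z$ is the posterior variance $V$. So $m_2-m_1\approx VZ$, and (4) gives

$$Z_{t+1}\approx(1+\gamma V_t)Z_t+\delta.$$

**Step 2: Before the grid is visible.** For $t\ll h^{-2}$ we have $V_t\approx1/t$, so $Z_t\approx W\delta t^\gamma$ for some random $W\ne0$. The players' log odds between adjacent states differ by about $hZ$. At $t\approx h^{-2}$, this difference is of order

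$$\lambda=\delta/h^{2\gamma-1}.$$

If $\lambda$ is large, the players separate before they can tell adjacent states apart.

**Step 3: Prolonged indecision.** If $\lambda$ is small, the disagreement must grow by a further factor $1/\lambda$. This requires $\gamma\sum V_t\ge\log(1/\lambda)$, where the sum runs over $t\ge h^{-2}$. Usually $V_t$ now decays exponentially, and the sum is of order one. But Bayes' rule gives $E[V_{t+1}]\approx V_t-V_t^2$, so $V_t\exp(\sum V)$ is nearly a martingale. This suggests $\Pr(\sum V_t\ge L)\approx e^{-L}$, and hence a probability of $\lambda^{1/\gamma}$.

**Step 4: No return.** Suppose that one player favors $\theta^*$ and the other $\theta^*+h$. The second player's data then point to $\theta^*+\gamma h/2$. Since $\gamma>1$, they favor her mistaken belief over the truth, and the disagreement sustains itself.

### 3.4 A General Setup

Let $\gamma(m)=2\partial_1F(m,m)$ and $\gamma=\gamma(0)$.

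**Assumption 1.**

(i) The functions $s$ and $F$ are $C^3$, and $s>0$ on $I$.

(ii) $F$ is nondecreasing in its first argument and nonincreasing in its second.

(iii) $\gamma>1$.

(iv) $s(0)\gamma'(0)\ne s'(0)$.

Part (ii) says that disagreement pushes the players' estimates apart. Part (iii) is MY's instability condition (21). Part (iv) is generic, and plays the role of condition (vii) in their Proposition 3.

**Proposition 3.** *Suppose that Assumption 1 holds, and let $\lambda=\delta/h^{2\gamma-1}$.*

*(i) If $\delta\to0$ and $\lambda\to\infty$, then $\Pr(\mathcal P)\to1$.*

*(ii) For every $\eta>0$ there are $h_0,C>0$ such that whenever $h\le h_0$ and $0<\lambda\le1$,*

$$C^{-1}\lambda^{1/\gamma+\eta}\le\Pr(\mathcal P)\le1-\Pr(\mathcal C)\le C\lambda^{1/\gamma-\eta}. \tag{5}$$

The following applications from MY satisfy Assumption 1. In each, part (iv) holds because $\gamma'(0)>0>s'(0)$.

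1. *Environmental problem.* Here $s(m)=2(1-\theta^*-m)$, $F(m,m')=\theta^*(m-m')/s(m)$, and $\gamma(m)=2\theta^*/s(m)$. Part (ii) holds because $\partial_1F=\theta^*s(m')/s(m)^2>0>\partial_2F$.

2. *Team production.* Here $R=1/(x_1+x_2)-1/2$, $S=0$, $\phi(x)=-x^2/8$, and $\theta^*=0.5$. We take $[\underline\theta,\overline\theta]\subset(0,1)$. The equilibrium action is $x=(\theta^*+m)^{1/3}$, so $s=(1-x)/(2x)$ and $\gamma(m)=\theta^*/(3x^3(1-x))$. Part (ii) reduces to $(x+x')(2-x-x')\ge2x(1-x)$. This holds at $x'=0$ and $x'=1$, and hence in between by concavity.

| Application | $\gamma$ | Critical bias | Exponent $1/\gamma$ |
|---|---|---|---|
| Environment, $\theta^*=0.8$ | $4$ | $h^7$ | $1/4$ |
| Environment, $\theta^*=0.55$ | $11/9$ | $h^{13/9}$ | $9/11$ |
| Team production (rounded) | $1.62$ | $h^{2.23}$ | $0.62$ |

## 4 Related Literature and Concluding Remarks

This paper belongs to the literature on misspecified learning from endogenous data (Esponda and Pouzo, 2016; Heidhues, Kőszegi, and Strack, 2018; Esponda, Pouzo, and Yamamoto, 2021). The model, the applications, and the instability mechanism are due to MY; see also Murooka and Yamamoto (2025). Their conclusion is that correct learning has probability zero. On a grid the truth is locally stable, so the problem becomes one of computing the probability of missing a stable outcome. To our knowledge, neither the threshold nor the power law was known.

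Bohren and Hauser (2021) prove that approximately correct agents almost surely learn the truth in their finite-state social learning framework. Frick, Iijima, and Ishii (2020) obtain fragility with a continuum of states. They note that finitely many states restore robustness in their model, with a tolerance that shrinks as the states become dense. Proposition 3 shows that almost-sure robustness fails here. A small bias does not make a player's forecast of her opponent accurate at every history, and the exceptional histories have polynomially small probability. Frick, Iijima, and Ishii (2023) find fragility when correctly specified learning is slow. Our signals are uniformly informative, so the mechanism is different.

Several ideas in the proofs are borrowed. Power laws generated by random multiplicative growth go back to Kesten (1973). The identity $E[dV]=-V^2dt$ behind Lemma 6 is familiar from filtering and stochastic localization (Eldan, 2013). Lemma 3 is a non-convergence argument in the tradition of Pemantle (1990) and Brandière and Duflo (1996).

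We determine the exponent in (5) up to an error that vanishes with the mesh. We do not identify an exact exponent for a fixed grid, and we do not treat coarse grids. We also assume that the true state is on the grid. Otherwise coarseness has a direct cost, and the best number of states to distinguish should balance that cost against the risk in (5).

# Appendices

Rescale $\theta$ so that $s(0)=1$. This preserves $\gamma$ and Assumption 1, and changes $h$ and $\lambda$ by constant factors. The restriction $\lambda\le1$ thus becomes $\lambda\le C$.

Throughout, $h$ is small. The constants $c,C>0$ and those in $O(\cdot)$ do not depend on $h$, $\delta$, or $t$. Every coefficient of $\varepsilon_{t+1}$ is measurable with respect to the history $\mathcal F_t$. Put

$$T=\lfloor h^{-2}\rfloor,\qquad r_t=h+t^{-1/2},\qquad \hat m_i=z_i/\xi_i,\qquad B_i^t=\sum_{k<t}s(m_i^k)\varepsilon_{k+1}.$$

Note that $ct\le\xi_i^t\le Ct$.

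We use one standard bound repeatedly. Suppose that, up to a stopping time, $Y_{t+1}-Y_t=\mu_t+O(1)\varepsilon_{t+1}$ with adapted drift $\mu_t\ge\mu>0$. The stopped process $e^{-c\mu Y_t}$ is then a supermartingale, so

$$\Pr(Y\text{ falls }x\text{ below its initial value by that time})\le e^{-c\mu x}. \tag{6}$$

Applying this to $xt/2\pm B_i^t$ gives

$$\Pr(|B_i^t|>xt\text{ for some }t\ge n)\le2e^{-cx^2n}. \tag{7}$$

## A Growth of the Disagreement

### A.1 Posterior Moments

Let $M(z,\xi)$ and $V(z,\xi)$ be the mean and variance of (3), and let $\Gamma=\frac12\operatorname{Cov}(u,u^2)$. Then $\partial_zM=V$ and $\partial_\xi M=-\Gamma$.

**Lemma 1.** *Let $\xi\ge c$ and $r=h+\xi^{-1/2}$.*

*(a) $M$ is within $Cr$ of the projection of $z/\xi$ on $I$. Also $V\le Cr^2$, $|\Gamma|\le C(|M|+r)r^2$, and $|\nabla V|\le Cr^3$.*

*(b) If $\xi h^2\le C$, then $|\xi V-1|\le C'(|z/\xi|+\xi^{-1/2}+h\xi^{1/2})$.*

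*Proof.* (a) Let $u_0$ be a grid point nearest to $z/\xi$. For $k\ge0$, the ratio of the weights of $u_0\pm(k+1)h$ and $u_0\pm kh$ is at most $e^{-\xi h^2k}$. So, conditional on either side of $u_0$, the variable $|u-u_0|/h$ is stochastically dominated by the law proportional to $e^{-\xi h^2k(k-1)/2}$ on $k\ge1$. Hence $E|u-u_0|^4\le Cr^4$. With $\mu_3$ denoting the third central moment, the claims follow from

$$\Gamma=MV+\tfrac12\mu_3,\qquad \partial_zV=\mu_3,\qquad \partial_\xi V=-M\mu_3-\tfrac12\operatorname{Var}((u-M)^2).$$

(b) The left side is bounded by (a), so we may assume that the three terms on the right are small. Then $v=\sqrt\xi(u-z/\xi)$ has weights $e^{-v^2/2}$ on a grid of mesh $h\sqrt\xi$ covering $[-c\sqrt\xi,c\sqrt\xi]$. The Riemann sums of $v^ke^{-v^2/2}$ for $k=0,1,2$ differ from their integrals over $\mathbb R$ by $O(h\sqrt\xi+e^{-c\xi})$. *Q.E.D.*

### A.2 The First $h^{-2}$ Periods

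Define

$$d=m_2-m_1,\qquad Z=z_2-z_1,\qquad \Xi=\xi_2-\xi_1,\qquad J=\Xi-2s'(0)Z/\gamma,\qquad X=(Z,J),$$

and let $\nu_t=\min\{1,|\hat m_1^t|+|\hat m_2^t|+r_t\}$. Lemma 1 gives $|m_i|\le C\nu_t$. Since $F(m,m)=0$,

$$s_i^2F(m_i,m_j)=(\gamma/2+O(\nu_t))(m_i-m_j),\qquad s_2^2-s_1^2=(2s'(0)+O(\nu_t))d. \tag{8}$$

Let $\bar V_t$ be the average of $V$ over the segment from $(z_1,\xi_1)$ to $(z_2,\xi_2)$. On this segment $z/\xi$ lies between $\hat m_1$ and $\hat m_2$. Integrating $\nabla M$ along it gives $d_t=\bar V_tZ_t+O(\nu_tr_t^2|X_t|)$. Hence for $t\ge1$ we have $|d_t|\le Cr_t^2|X_t|$ and

$$X_{t+1}-X_t=(\gamma\bar V_tZ_t,0)+O(\nu_tr_t^2|X_t|+\delta)+O(r_t^2|X_t|)\varepsilon_{t+1}. \tag{9}$$

We measure the disagreement by the Euclidean norm

$$N_t=|(X_t,\delta(t\wedge T)^\gamma)|.$$

For any vectors $Y\ne0$ and $\Delta$,

$$\log\frac{|Y+\Delta|}{|Y|}\le\frac{\langle Y,\Delta\rangle}{|Y|^2}+2\left(\frac{|\Delta|}{|Y|}\right)^{3/2}. \tag{10}$$

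Indeed, if $|\Delta|\le|Y|$, expand $|Y+\Delta|^2$ and use $\log(1+x)\le x$. Otherwise, bound the left side by $|\Delta|/|Y|$.

Let $\sigma=\inf\{t\ge1:N_t>t^{3/4}\}$ and $W^*=\max_{1\le t\le T\wedge\sigma}N_t/(\delta t^\gamma)$.

**Lemma 2.** *Each moment of $W^*$ is bounded uniformly in $h$ and $\delta$.*

*Proof.* Let $G=1+\sup_{i,t}|B_i^t|/t^{3/4}$. By (7) and a union bound, $G$ has a Gaussian tail, uniformly in $h$ and $\delta$.

For $1\le t<T\wedge\sigma$ we have $r_t^2\le4/t$ and $|d_t|+\delta\le Ct^{-1/4}$. Summing (4) gives $\nu_t\le CGt^{-1/4}$, and then $|\xi_i^t/t-1|\le CGt^{-1/4}$. By Lemma 1(b), $|t\bar V_t-1|\le C(Gt^{-1/4}+h\sqrt t)$. So (9) becomes

$$X_{t+1}-X_t=(\gamma Z_t/t,0)+O(e_tN_t)+O(N_t/t)\varepsilon_{t+1},\qquad e_t=Gt^{-5/4}+ht^{-1/2}+t^{-\gamma}. \tag{11}$$

By (9), the increment of $(X_t,\delta t^\gamma)$ has norm at most $CN_t(1+|\varepsilon_{t+1}|)/t$. Thus (10) yields

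$$\log\frac{N_{t+1}}{N_t}\le\frac\gamma t+Ce_t+O(1/t)\varepsilon_{t+1}+Ct^{-3/2}(1+|\varepsilon_{t+1}|)^{3/2}.$$

Now $N_1\le C\delta$ and $\sum_{t\le T}e_t\le CG$. So $\log W^*$ is at most the sum of $CG$, the maximum of a martingale with increments $O(1/t)\varepsilon_{t+1}$, and $C\sum_tt^{-3/2}(1+|\varepsilon_{t+1}|)^{3/2}$. Each has uniformly bounded exponential moments of every order, the last by Jensen's inequality. *Q.E.D.*

Next we show that the disagreement does grow at this rate. Fix the shocks and the date $t$, and let $(h,\delta)\to0$. By induction, $(z_1,\xi_1,Z/\delta,\Xi/\delta,d/\delta)$ converges to the process $(z,\xi,\dot Z,\dot\Xi,\dot d)$ that starts from zero and satisfies

$$\begin{aligned}
z_{t+1}&=z_t+s\varepsilon_{t+1},&\dot Z_{t+1}&=\dot Z_t+s^2\gamma(m_t)\dot d_t+s+s'\dot d_t\varepsilon_{t+1},\\
\xi_{t+1}&=\xi_t+s^2,&\dot\Xi_{t+1}&=\dot\Xi_t+2ss'\dot d_t,\qquad \dot d_t=V\dot Z_t-\Gamma\dot\Xi_t.
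\end{aligned}$$

Here $M,V,\Gamma$ refer to the uniform prior on $I$, and $s,s'$ are evaluated at $m_t=M(z_t,\xi_t)$.

**Lemma 3.** *Almost surely, $\dot Z_t/t^\gamma$ converges to a finite limit $W\ne0$.*

*Proof.* Since $z_t$ is a martingale, the argument for Lemma 2 applies to this process with $h=0$, with $\delta=1$ in (9) and in $N_t$, and without stopping. So $(\dot Z_t,\dot\Xi_t)=O(t^\gamma)$ almost surely. By (11), the increment of $\dot Z_t/t^\gamma$ is then $O(e_t)+O(1/t)\varepsilon_{t+1}$, with random constants. Hence $W$ exists.

Write $f_t\preceq t^\beta$ if $f_t=O(t^{\beta'})$ along the sample path for every $\beta'>\beta$. Almost surely $z_t\preceq t^{1/2}$. So $m_t=z_t/\xi_t$ and $\dot d_t=(\dot Z_t-m_t\dot\Xi_t)/\xi_t$, up to exponentially small truncation errors, which we omit. Also $m_t\preceq t^{-1/2}$ and $\xi_t-t\preceq t^{1/2}$. Define

$$d_*=-\frac1{\gamma-1},\qquad \psi(m)=(\gamma(m)-1)d_*+\frac1{s(m)},\qquad k_*=\frac{\psi'(0)}\gamma-2s'(0)d_*,$$

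$$H_t=\dot Z_t-d_*\xi_t+k_*z_t,\qquad U_t=\dot\Xi_t/\xi_t-2s'(0)d_*.$$

Then $\psi(0)=0$, and substitution gives

$$\dot d_t-d_*=\frac{H_t}{\xi_t}-m_t\left(U_t+\frac{\psi'(0)}\gamma\right),\qquad |U_t|\le\frac Ct\sum_{k<t}\left(|\dot d_k-d_*|+|m_k|\right), \tag{12}$$

$$H_{t+1}-H_t=s^2\left[\gamma(m_t)(\dot d_t-d_*)+\psi(m_t)\right]+\omega_t\varepsilon_{t+1},\qquad \omega_t=s'\dot d_t+k_*s.$$

When we insert (12) into the last equation, the terms $\psi'(0)m_t$ cancel. With $E_t=|H_t|/t+|U_t|+|\dot d_t-d_*|$, we obtain

$$H_{t+1}=(1+1/t)^\gamma H_t+\rho_t+\omega_t\varepsilon_{t+1},$$

where $|\rho_t|\le t^{o(1)}(t^{-1/2}E_t+t^{-1})$ and $|\omega_t-\omega_*|\le C(E_t+|m_t|)$. By Assumption 1(iv),

$$\omega_*=s'(0)d_*+k_*=d_*(\gamma'(0)-s'(0))/\gamma\ne0.$$

Now work on the event $\{W=0\}$. There $H_t/t^\gamma\to0$, so

$$H_t=-t^\gamma\sum_{k\ge t}(k+1)^{-\gamma}(\rho_k+\omega_k\varepsilon_{k+1}). \tag{13}$$

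If adapted coefficients satisfy $f_k\preceq k^\beta$ with $\beta<\gamma-1/2$, then $\sum_{k\ge t}(k+1)^{-\gamma}f_k\varepsilon_{k+1}\preceq t^{\beta+1/2-\gamma}$, by martingale convergence and summation by parts.

Suppose that $E_t\preceq t^\beta$ for some $\beta\in[0,\gamma-1]$, as is true for $\beta=\gamma-1$. Then (13) gives $H_t\preceq t^{\beta+1/2}$, and (12) gives $E_t\preceq t^{\beta-1/2}$. After finitely many such steps, $E_t\preceq t^{-1/2}$. Hence $\rho_t\preceq t^{-1}$ and $\omega_t-\omega_*\preceq t^{-1/2}$, and (13) implies

$$\frac{H_t}{\sqrt t}+\omega_*t^{\gamma-1/2}\sum_{k\ge t}(k+1)^{-\gamma}\varepsilon_{k+1}\to0\quad\text{on }\{W=0\}.$$

The second term is normal and independent of $\mathcal F_t$, with variance tending to $\omega_*^2/(2\gamma-1)>0$. So the displayed expression lies in $[-\alpha,\alpha]$ with probability at most $C\alpha$. By Fatou's lemma, $\Pr(W=0)\le C\alpha$ for every $\alpha>0$. *Q.E.D.*

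**Lemma 4.** *For each $\alpha>0$ there is $b\in(0,1)$ with the following property. Along any sequence $(h,\delta,n)$ with $n\to\infty$, $nh^2\le b$, and $\delta n^{\gamma-3/4}\to0$, eventually*

$$\Pr\left(\sigma>n,\ W^*\le1/b,\ |Z_n|\ge b\delta n^\gamma\right)\ge1-\alpha.$$

*Proof.* Choose $K$ and $b_1>0$ such that $\Pr(W^*>K)$ and $\Pr(|W|\le3b_1)$ are below $\alpha/4$. If $\sigma\le n$, then $W^*>1/(\delta n^{\gamma-3/4})$. So $W^*\le K$ eventually implies $\sigma>n$. On this event, (11) gives, for $k\le n$,

$$\left|\frac{Z_n}{\delta n^\gamma}-\frac{Z_k}{\delta k^\gamma}\right|\le CK(Gk^{-1/4}+k^{1-\gamma}+\sqrt b)+|\mathcal M|.$$

Here $\mathcal M$ is a martingale sum, stopped when $N_t>K\delta t^\gamma$, with variance at most $CK^2/k$. Choose $k$ large and $b<\min\{1,b_1,1/K\}$ small, so that the right side exceeds $b_1$ with probability below $\alpha/4$. By Lemma 3 we may also require $\Pr(|\dot Z_k/k^\gamma-W|>b_1/2)<\alpha/8$. Since $Z_k/\delta\to\dot Z_k$, the claim follows. *Q.E.D.*

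## B Learning at the Scale of the Grid

Let $\ell_i=hz_i-h^2\xi_i/2$ be player $i$'s log odds of $u=h$ against $u=0$. Her posterior weight on $u=kh$ is proportional to

$$\exp\left(k\ell_i-h^2\xi_i\,k(k-1)/2\right). \tag{14}$$

### B.1 Absorbing Regions

Call $f_i=F(m_i,m_j)+\delta_i/s_i$ player $i$'s *target*. By (4), for any constant $g$ the drift of $z_i-g\xi_i$ is $s_i^2(f_i-g)$. Also, $\hat m_i$ is a weighted average of past targets plus $B_i/\xi_i$, which vanishes almost surely. If $\limsup|\hat m_i|<h/2$, player $i$ learns the truth. If $\liminf\hat m_i>h/2$ and $\limsup\hat m_j<-h/2$, then $\mathcal P$ occurs.

**Lemma 5.** *There are positive constants $\tau_1,\bar\ell,K_0,g_0$ such that the following hold conditional on $\mathcal F_t$.*

*(a) If $th^2\ge\tau_1$, $\delta\le g_0h$, and $|\hat m_1|,|\hat m_2|\le h/8$, then $\mathcal C$ has probability at least $1-4e^{-cth^2}$.*

*(b) If $th^2\ge\tau_1$, $\delta\le g_0h$, $\ell_i\ge\bar\ell$, and $\ell_j\le-\bar\ell$, then $\mathcal P$ has probability at least $1/2$.*

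*(c) If $K_0(r_t+\delta)\le g\le g_0$, $\hat m_i\ge2g$, and $\hat m_j\le-2g$, then $\mathcal P$ has probability at least $1-2e^{-cg^2t}$.*

*Proof.* Take $\tau_1,\bar\ell,K_0$ large and $g_0$ small.

(a) While both $|\hat m_i|\le h/4$, the odds of $kh$ against $0$ are at most $e^{-\xi_ih^2k^2/4}$. So $|m_i|/h$ is small and $|f_i|\le h/8$. The four processes $h\xi_i/4\pm z_i$ start above $cht$ and have drift at least $ch$. Apply (6).

(b) Fix a small $\alpha>0$. While $\ell_i\ge\bar\ell/2$ and $\ell_j\le-\bar\ell/2$, we have $m_i\ge(1-\alpha)h$ and $m_j\le\alpha h$. This follows from (14) and the monotonicity of $M$ in $z$, if we choose $\bar\ell$ first and then $\tau_1$. Assumption 1(ii) and $\gamma>1$ now give $f_i\ge(1/2+c)h$ and $f_j\le-(1/2+c)h$. So $\ell_i/h$ and $-\ell_j/h$ have drift at least $ch$. By (6), the region is left with probability at most $2e^{-c\bar\ell}\le1/2$. If it is never left, the bounds on the targets imply $\mathcal P$.

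(c) While $\hat m_i\ge g$ and $\hat m_j\le-g$, Lemma 1 gives $m_i\ge g'$ and $m_j\le-g'$, where $g'=g-Cr_t$. Since $F(\pm g',\mp g')=\pm(\gamma+O(g))g'$, Assumption 1(ii) gives $f_i\ge(1+c)g$ and $f_j\le-(1+c)g$. Apply (6) to $z_i-g\xi_i$ and $-z_j-g\xi_j$, which start above $cgt$. *Q.E.D.*

### B.2 Accumulated Variance

Both players' beliefs are functions of the sequence $(w_1^t)$ defined in Section 3.1. Let $\tilde P$ be the law under which this sequence is i.i.d. $N(0,1)$. Under $\tilde P$, player 1 is correctly specified and the state is $u=0$. Let $V_t$ be her posterior variance, and put

$$\Lambda_n=\sum_{t=T}^{n-1}\log(1+s(m_1^t)^2V_t).$$

**Lemma 6.** *For $\eta\in(0,1)$, $n\ge T$, and $x\ge2$, we have $\tilde P(\Lambda_n\ge x)\le C_\eta(nh^2e^{-x})^{1-\eta}$.*

*Proof.* Under player 1's predictive distribution, the conditional mean of $V_{t+1}$ is at most $V_t/(1+s_1^2V_t)$, the mean squared error of the best linear estimator. The one-period density of $\tilde P$ with respect to that distribution is $\pi_1^{t+1}(0)/\pi_1^t(0)$. Hence

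$$Y_t=e^{\Lambda_t}V_t/\pi_1^t(0),\qquad t\ge T,$$

is a $\tilde P$-supermartingale, and $Y_T\le Ch^2/\pi_1^T(0)$.

The increments of $\Lambda$ are at most one. So if $\Lambda_n\ge x$, the dates $t<n$ with $\Lambda_t\ge x-2$ contribute at least one to $\Lambda_n$. At one of these dates $V_t\ge c/n$, and so $Y_t\ge ce^x/n$. The maximal inequality and $\min\{1,v\}\le v^{1-\eta}$ give

$$\tilde P(\Lambda_n\ge x)\le(Cnh^2e^{-x})^{1-\eta}\,\tilde E\left[\pi_1^T(0)^{-(1-\eta)}\right].$$

For every $v$, the process $\exp(vz_1-v^2\xi_1/2)$ is a $\tilde P$-martingale. So the last expectation is at most

$$\sum_u\tilde E\,e^{(1-\eta)(uz_1^T-u^2\xi_1^T/2)}\le\sum_{u\in h\mathbb Z}e^{-c\eta(1-\eta)u^2T}\le C_\eta.\qquad\textit{Q.E.D.}$$

### B.3 Diffusion Limit

Let $v(\ell,\tau)$ be the variance of the law on $\mathbb Z$ proportional to $e^{k\ell-\tau k(k-1)/2}$. Put $v(\ell,\infty)=p(1-p)$, where $p=p(\ell)=e^\ell/(1+e^\ell)$. The function $v$ is positive and continuous on $\mathbb R\times(0,\infty]$. For $\tau$ bounded away from zero, it is bounded and Lipschitz in $\ell$.

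**Lemma 7.** *Consider a sequence of models with $h\to0$. Start each at a history with $(Z,J)=(Z_*,J_*)$ and $Z_*\ne0$. Suppose that $J_*/Z_*$ is bounded and that, at these histories,*

$$\ell_1\to\ell_0\in\mathbb R,\qquad h^2\xi_1\to\tau\in(0,\infty],\qquad hZ_*\to\zeta\in\mathbb R,\qquad \delta/(h^2Z_*)\to0.$$

*Measure elapsed time $q$ in units of $h^{-2}$ periods. Then, uniformly on compact intervals, $(\ell_1,Z/Z_*,(J-J_*)/Z_*)$ converges in law to $(\ell,\chi,0)$, where $\chi_0=1$ and*

$$d\ell=-\tfrac12(1+\gamma\zeta\chi\bar v)\,dq+d\mathsf B,\qquad d\chi=\gamma\chi\bar v\,dq,\qquad \bar v=\int_0^1v(\ell+x\zeta\chi,\tau+q)\,dx. \tag{15}$$

*Here $\mathsf B$ is a standard Brownian motion.*

*Proof.* Stop when $|\ell_1|+|X/Z_*|$ exceeds a large constant. Before that time $\nu_t=O(h)$, $\ell_2=\ell_1+hZ+O(h)$, and $h^2\Xi=O(h)$. By (14), $\bar V=h^2(\bar v+o(1))$, with $\bar v$ evaluated at $(\ell_1,Z/Z_*)$. Equations (4), (8), and (9) give the one-period increments

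$$\Delta\ell_1=-\tfrac{h^2}2(1+\gamma\zeta\bar vZ/Z_*+o(1))+h(1+o(1))\varepsilon,$$

$$\Delta X/Z_*=h^2(\gamma\bar vZ/Z_*,0)+o(h^2)+O(h^2)\varepsilon.$$

The conditional means and covariances, divided by $h^2$, converge uniformly to those of (15). The fourth moments are $O(h^4)$. Moreover, (15) has a unique nonexploding solution. These conditions imply convergence in law (Ethier and Kurtz, 1986, Theorem 7.4.1). *Q.E.D.*

In (15), $\chi$ is increasing, is at most $e^{Cq}$, and is a continuous function of the path of $\ell$. The drift of $\ell$ is therefore bounded on compact intervals. By Girsanov's theorem, $\ell$ has *full support*: it stays in any uniform neighborhood of a given continuous path from $\ell_0$, over a compact interval, with positive probability.

## C Proofs

### C.1 Proof of Proposition 1

The players predict the action profile correctly, so (3) and (4) hold with $F=0$ and with $s_i$ replaced by the current value of $R$. Hence $\limsup|\hat m_i|\le\delta/\underline R<h/2$ almost surely. Since $\xi_i\to\infty$, both posteriors concentrate on $u=0$. *Q.E.D.*

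### C.2 Proof of Proposition 3(i)

Fix $\alpha>0$ and take $b$ from Lemma 4. For a large constant $K$, let $n=\lceil(K/\delta)^{1/(\gamma-1/2)}\rceil$. Then $\delta n^\gamma\sim K\sqrt n$, $nh^2\to0$, and $\delta n^{\gamma-3/4}\to0$. So the event in Lemma 4 eventually has probability at least $1-\alpha$. On it, $|z_2^n-z_1^n|\ge bK\sqrt n$.

By (8), the drift of $z_1+z_2$ is $O(\nu_t|d_t|+\delta)$. On the same event, this drift sums to

$$O(G\delta n^{\gamma-1/4}/b+\delta n),$$

which is $o(\sqrt n)$ in probability. The martingale part of $z_1^n+z_2^n$ has variance at most $Cn$. So for large $K$, with probability eventually at least $1-2\alpha$, one of the $z_i^n$ is at least $bK\sqrt n/4$ and the other is at most $-bK\sqrt n/4$.

For large $K$, Lemma 5(c) then applies with $g=cbK/\sqrt n$. It gives $\liminf\Pr(\mathcal P)\ge1-2\alpha-2e^{-cb^2K^2}$. Let $K\to\infty$ and then $\alpha\to0$. *Q.E.D.*

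### C.3 Proof of Proposition 3(ii): Upper Bound

Write $\lambda=e^{-\gamma L}$ and fix a small $\eta$. We show that $1-\Pr(\mathcal C)\le C_\eta e^{-(1-C\eta)L}$, where $C$ does not depend on $\eta$. We may assume that $L$ is large and $h$ is small given $\eta$. Let $T_1=\lceil KL\rceil T$ for a large constant $K$ independent of $\eta$, and define

$$\kappa=\inf\left\{t\ge1:\ hN_t>e^{-\eta L}\left((t\wedge T)/T\right)^\gamma\right\}.$$

For $t<\kappa$ we have $|d_t|\le Ce^{-\eta L}h$. Also $\delta\le e^{-\gamma L}h$. Hence

$$|\hat m_i^t|\le C(|B_i^t|/t+e^{-\eta L}h)\quad\text{for }1\le t\le\kappa. \tag{16}$$

Call an event *negligible* if its probability is at most $C_\eta e^{-L}$.

**Step 1: The case $\kappa>T_1$.** By (7) and (16), if $K$ is large, then $|\hat m_i^{T_1}|\le h/8$ for both players outside a negligible event. By Lemma 5(a), $\mathcal C$ follows outside another negligible event. It remains to bound $\Pr(\kappa\le T_1)$.

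**Step 2: The first $T$ periods.** By Lemma 2, the event $\{W^*>e^{\eta L}\}$ is negligible. We have $\kappa\wedge T\le\sigma$ and $h\delta T^\gamma\le\lambda$. So outside that event, $\kappa>T$ and $hN_T\le e^{(\eta-\gamma)L}$. If also $\kappa\le T_1$, then

$$\log(N_\kappa/N_T)\ge(\gamma-2\eta)L. \tag{17}$$

**Step 3: Growth requires variance.** For $T\le t<\kappa$, Lemma 1 gives $|\bar V_t-V_t|\le Ch^3N_t\le Ch^2e^{-\eta L}$. Also $\delta/N_t\le Ch^{2\gamma}$ and $V_t=\Lambda_{t+1}-\Lambda_t+O(\nu_th^2)$. So (9) and (10) imply

$$\log\frac{N_{t+1}}{N_t}\le\gamma(\Lambda_{t+1}-\Lambda_t)+Ch^2(\nu_t+e^{-\eta L}+h^{2\gamma-2})+\upsilon_{t+1},$$

where $\upsilon_{t+1}=O(h^2)\varepsilon_{t+1}+Ch^3(1+|\varepsilon_{t+1}|)^{3/2}$. We sum this inequality over $T\le t<\kappa\wedge T_1$.

By (16) and (7) with $x=\sqrt h$, outside a negligible event we have $\nu_t\le C\sqrt h$ whenever $\eta LT\le t\le\kappa$. Since $\nu_t\le1$ at earlier dates, the middle terms sum to at most $C\eta L$.

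Next, $E[e^{\upsilon_{t+1}/\eta}\mid\mathcal F_t]\le e^{C_\eta h^3}$, and $C_\eta h^3T_1\le L$ for small $h$. By Markov's inequality, the event $\{\sum\upsilon_{t+1}>2\eta L\}$ is negligible.

Combining these bounds with (17), we find that outside a negligible event, $\kappa\le T_1$ implies the event

$$\mathcal E=\{\Lambda_{\kappa\wedge T_1}\ge(1-C\eta)L\}.$$

Here we set $\Lambda_t=0$ for $t\le T$.

**Step 4: Change of measure.** Under the true law, $w_1^{t+1}$ has conditional mean $s_1F(m_1,m_2)=O(|d_t|)$. The squares of these means, summed over $t<\kappa\wedge T_1$, are at most $CKLe^{-2\eta L}\le1$. So on $\mathcal F_{\kappa\wedge T_1}$, each moment of the density of the true law with respect to $\tilde P$ is uniformly bounded. Hölder's inequality and Lemma 6 give

$$\Pr(\mathcal E)\le C_\eta\tilde P(\mathcal E)^{1-\eta}\le C_\eta\left(KLe^{-(1-C\eta)L}\right)^{(1-\eta)^2}\le C_\eta e^{-(1-C'\eta)L}.\qquad\textit{Q.E.D.}$$

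### C.4 Proof of Proposition 3(ii): Lower Bound

Fix a small $\eta$. Take $b$ from Lemma 4 with $\alpha=1/4$, and put $c_0=b^{1+\gamma}/4$ and $K_1=2(b^{-2}+1)$. For a constant $\tau_0\ge\tau_1$ chosen in Step 1, call a history *undecided* if

$$th^2\ge\tau_0,\qquad|\ell_1|\le1,\qquad|J|\le K_1|Z|,\qquad h|Z|\ge c_0\lambda.$$

At such a history $\delta/(h^2|Z|)\le h^{2\gamma-2}/c_0$. So every sequence of undecided histories with $h\to0$ and $hZ$ bounded has a subsequence to which Lemma 7 applies.

**Step 1: Remaining undecided.** We claim that there are $D,\zeta_0,\tau_0>0$ with the following property for small $h$. Start from any undecided history with $h|Z|\le\zeta_0$. With probability at least $e^{-(1+\eta)D/6}$, the history $\lfloor Dh^{-2}\rfloor$ periods later is undecided, and $|Z|$ has been multiplied by a factor in

$$\left[e^{(1-\eta)\gamma D/6},\ e^{\gamma D}\right].$$

Consider (15) with $\zeta=0$ and $\tau=\infty$. Then $\ell$ is a Brownian motion with drift $-1/2$, and $\chi_q=e^{\gamma\mathcal I_q}$, where $\mathcal I_q=\int_0^qp(1-p)$. Since $\frac12p''-\frac12p'=-p^2(1-p)$, the process $p(\ell_q)e^{\mathcal I_q}/p(\ell_0)$ is a martingale.

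Use this martingale as a density. Under the resulting law $\hat P$, the drift of $\ell$ is $\frac12-p$. This diffusion is ergodic with invariant density $p(1-p)$, and

$$\int_{\mathbb R}p^2(1-p)^2\,d\ell=\int_0^1p(1-p)\,dp=\frac16.$$

Let $\mathcal A=\{|\ell_D|<1,\ |\mathcal I_D-D/6|<\eta D/12\}$. As $D\to\infty$, $\hat P(\mathcal A)\to p(1)-p(-1)>0$, uniformly over $|\ell_0|\le1$. So for large $D$, the probability of $\mathcal A$ under (15) is

$$\hat E\left[1_{\mathcal A}\frac{p(\ell_0)}{p(\ell_D)}e^{-\mathcal I_D}\right]\ge ce^{-(1+\eta/2)D/6}>e^{-(1+\eta)D/6}. \tag{18}$$

Fix such a $D$ with $e^{(1-\eta)\gamma D/6}\ge2$. On $\mathcal A$, the factor $\chi_D$ lies strictly inside the required interval. The condition $|J|\le K_1|Z|$ is preserved whenever $|Z|$ at least doubles and $|J-J_*|\le|Z_*|$.

If the claim were false, it would fail along a sequence with $h\to0$, $\zeta_0\to0$, and $\tau_0\to\infty$. Since $\mathcal A$ is open, this contradicts Lemma 7 and (18).

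**Step 2: Reaching an undecided history.** Let $n=\lfloor bh^{-2}\rfloor$. Since $\lambda\le C$, we have $\delta n^{\gamma-3/4}\to0$ as $h\to0$, so Lemma 4 applies uniformly in $\lambda$. On its event,

$$2c_0\lambda\le h|Z_n|\le C,\qquad|J_n|\le b^{-2}|Z_n|,\qquad\sum_{t<n}|d_t|\le C/h.$$

The last bound gives $|\ell_1^n|\le h|B_1^n|+C$. So with probability at least $1/2$, these bounds hold together with $|\ell_1^n|\le C'$.

Run $\lceil\tau_0h^{-2}\rceil$ further periods. For a large constant $C_1$, the event

$$|\ell_1|<1,\qquad\tfrac12<Z/Z_n<C_1,\qquad|J-J_n|<|Z_n|$$

has conditional probability bounded away from zero. Otherwise Lemma 7, applied along a subsequence, would contradict full support. Thus, with probability at least $c_\eta$, the players reach an undecided history with $h|Z|\le C_\eta$.

**Step 3: Separation.** Fix $C_2$. We claim that from every undecided history with $\zeta_0\le h|Z|\le C_2$, polarization has probability bounded away from zero for small $h$.

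If not, take a sequence along which this probability vanishes and Lemma 7 applies. Then $\zeta\ne0$. Consider a path of $\ell$ that moves to $0$ and stays there until $|\zeta\chi|>4\bar\ell$. This takes finite time, because while $\ell=0$,

$$\frac{d|\zeta\chi|}{dq}\ge\gamma\left|\int_0^\zeta v(x,\tau+q)\,dx\right|,$$

which is bounded away from zero. Then let the path move to $-2\bar\ell\operatorname{sgn}\zeta$. At its end, $\ell$ and $\ell+\zeta\chi$ have opposite signs and exceed $\bar\ell$ in absolute value. These are the limits of $\ell_1$ and $\ell_2$. Full support and Lemma 5(b) now give a contradiction.

**Step 4: Combining the steps.** Start with Step 2, and repeat Step 1 until $h|Z|>\zeta_0$. This requires at most

$$1+\frac{\log^+(\zeta_0/(c_0\lambda))}{(1-\eta)\gamma D/6}$$

consecutive successes. It ends with $h|Z|\le\max\{C_\eta,\zeta_0e^{\gamma D}\}$, so Step 3 applies. Multiplying the conditional probabilities gives

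$$\Pr(\mathcal P)\ge c_\eta\,\lambda^{(1+\eta)/((1-\eta)\gamma)}.$$

Since $\eta$ can be taken arbitrarily small, this proves the lower bound in (5). *Q.E.D.*

### C.5 Proof of Proposition 2

Parts (i) and (ii) are Proposition 3 with $\gamma=4$.

For (iii), return to the original units. The target is $f_i=(0.8(m_i-m_j)+\delta_i)/s_i$, with $s_i\in[0.2,0.6]$. On $\mathcal P$, let $i$ be the player with the higher belief, and put $\Delta=\liminf m_i-\limsup m_j\ge2h$. Averaging the targets gives $\liminf\hat m_i\ge4\Delta/3$.

As $\xi_i\to\infty$, the mean $m_i$ is within $h/2+o(1)$ of the projection of $\hat m_i$ on $[-0.1,0.1]$. Hence

$$\liminf m_i\ge\min\{0.1,\ 4\Delta/3-h/2\}.$$

Since $4\Delta/3-h/2>\Delta>\liminf m_i$, it follows that $m_i\to0.1$. Eventually $m_i-m_j\ge0.1$, so $f_j\le-(0.08-\delta)/0.6\le-0.1$. Therefore $m_j\to-0.1$. *Q.E.D.*
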